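\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\OO}{\mathcal O}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathbf e}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Optimal Linear Rate of Quantum Gradient-Free Methods for Functions Between Two Close Parabolas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Quantum Gradient-Free Methods Between Two Close Parabolas}
\institute{}
\maketitle

\begin{abstract}
A non-convex function lying between two parabolas with curvatures $\mu<L$ can be minimized on a cube at a linear rate from its values alone, as Bazarova, Beznosikov and Gasnikov showed. We ask how far the rate can be improved if values may be requested in quantum superposition. Put $\delta=(L-\mu)/(L+\mu)$. For $d\ge3$, $\delta\le1/(8\sqrt d)$ and $\eps\le\sqrt d/24$, we prove that locating the minimizer in $[-1,1]^d$ within distance $\eps$, with probability $2/3$, takes
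\[
\Theta\left(1+\frac{\ln(\sqrt d/\eps)}{\ln(1+1/(d\delta))}\right)
\]
oracle calls, with absolute constants. The first part of the paper gives the lower bound, which holds for every $\delta$ and comes from a Hardy inequality for quantum query algorithms. The second part gives a matching method. Thus the tolerance $\delta=\OO(1/d)$ of the ``very good'' class of those authors is exactly the threshold for a dimension-free quantum rate. Finally, for $\eps\le1/24$ we show that polynomially many calls do not suffice when $d\delta^2/\ln d\to\infty$.
\end{abstract}

\section{Introduction}

Global minimization without convexity is possible only under assumptions on the objective. One of the simplest was studied by Bazarova, Beznosikov and Gasnikov \cite{BBG}. The problem is
\begin{equation}\label{min}
\min_{x\in C}f(x),\qquad C=[-1,1]^d,
\end{equation}
and all that is known about $f$ is that, for some $x^*\in C$ and all $x\in C$,
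\begin{equation}\label{good}
\frac\mu2\|x-x^*\|^2\le f(x)-f(x^*)\le\frac L2\|x-x^*\|^2 .
\end{equation}
The norm is Euclidean. The numbers $0<\mu<L$ are given, while $f(x^*)$ is not. We write
\[
\kappa=\frac L\mu,\qquad \delta=\frac{L-\mu}{L+\mu},
\]
and scale $f$ so that $\mu/2=1-\delta$ and $L/2=1+\delta$. In \cite{BBG} such functions are called ``good'', and those with $\delta=1/(8(d-1))$ are called ``very good''. The methods {\tt Multi BBS} and {\tt Direction BBS} of that paper halve the error with $(\OO(\sqrt{d\kappa}))^d$ and $\OO(d)$ values on these two classes, respectively.

Classically, the second rate leaves little room for improvement (Section~\ref{appl}). We therefore look for the limit among all methods, including those that request values in superposition.

A \emph{quantum method with $T$ calls} consists of a finite set $X\subset C$, a finite-dimensional complex Hilbert space $\HH=\bigoplus_{x\in X}\HH_x$ with orthogonal projections $\Pi_x$, a unit vector $\psi_0$, and unitaries $U_1,\dots,U_T$. The oracle $O_f$ acts on $\HH_x$ by a unitary $V_x(f(x))$, where $V_x(\cdot)$ is a Borel function fixed in advance. The states and the output $\hat x$ are given by
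\begin{equation}\label{model}
\psi_t=U_tO_f\psi_{t-1},\qquad \Pr(\hat x=x)=\|\Pi_x\psi_T\|^2 .
\end{equation}
This covers phase oracles and the standard oracle that writes finitely many digits of $f(x)$ into a register. Random choices and intermediate measurements are included by deferring the measurements. Let $Q(d,\delta,\eps)$ be the least $T$ for which some method achieves $\|\hat x-x^*\|\le\eps$ with probability at least $2/3$ on every $f$ satisfying \eqref{good}. We count only oracle calls, and we assume $d\ge3$ throughout.

\textbf{In the first part} we prove, for every $\kappa>1$, that
\begin{equation}\label{lower}
Q(d,\delta,\eps)\ge\frac{\ln\big(\sqrt d/(12\eps)\big)}{\ln\Big(1+\dfrac{8\pi}{(d-2)\ln\kappa}\Big)} .
\end{equation}

\textbf{In the second part} we attain this bound with the standard oracle when the parabolas are close. For $\delta\le1/(8\sqrt d)$ and $\eps\le\sqrt d/24$,
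\begin{equation}\label{main}
Q(d,\delta,\eps)=\Theta\left(1+\frac{\ln(\sqrt d/\eps)}{\ln\big(1+1/(d\delta)\big)}\right).
\end{equation}
Here and below, the constants in bounds on the number of calls are absolute. We then show that the range of $\delta$ in \eqref{main} cannot be enlarged by more than a factor of order $\sqrt{\ln d}$.

\subsection{Our contribution and related works}

We begin with the background to \textbf{the first part}.

Linear convergence under \eqref{good} was also studied in \cite{LXD}. Classical lower bounds for approximately convex functions are given in \cite{SV,LR}. Cabello and Giannopoulos \cite{CG} search for a point whose distance is known up to a factor, but their cost is the length of the search path.

For quantum methods, Gong, Zhang and Li \cite{GZL} consider stationary points of noisy functions. They find noise levels with polylogarithmic, polynomial and superpolynomial cost, and they ask about lower bounds that are sublinear in $d$. The lower bounds in \cite{GAW,Cor} concern the estimation of a single gradient from a phase oracle. The recent bounds for convex optimization \cite{Fourier,Childs} draw their hardness from an unknown matrix, whereas the parabolas in \eqref{good} have a known shape. None of these results determines a rate for \eqref{min}.

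The difficulty in \eqref{lower} is to multiply a cost that depends on $d$ by $\ln(1/\eps)$, although a single call may probe all distances from $x^*$ at once. We show that a form of Fisher information grows by at most a factor $1+\OO(1/(d\ln\kappa))$ per call. The proof is short, and it is the main new argument of the paper. It borrows several ideas. The prior is the usual one for the van Trees inequality \cite{GL}. Bounding Fisher information through a well-chosen purification is standard in quantum metrology \cite{FI,EMD}. Keeping a separate coordinate for each value of a random function is in the spirit of \cite{Zh}. Hardy's inequality plays a role similar to that of the Hilbert matrix in the lower bound for ordered search \cite{HNS}.

\textbf{The second part} starts from Jordan's gradient algorithm \cite{Jordan}. Augustino et al.\ \cite{Aug} use it to obtain linear convergence with polylogarithmic dependence on $d$, for smooth functions with the Polyak--\L{}ojasiewicz property and sufficiently accurate values. One step of our method combines Jordan's algorithm with known tools: smoothing \cite{CCLW,GZL}, conversion of a mean into a phase \cite{GAW}, and cosine windows \cite{BDM}. Chaining such steps by a union bound would cost a factor $\ln\ln(1/\eps)$. We avoid this loss by a quantum search over the scales already passed. Search and error reduction are interleaved for a different purpose in \cite{HMW}.

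Together, the two parts give the following picture at high accuracy. For $\delta\ll1/d$, one call gains $\Theta(\ln(1/(d\delta)))$ digits. For $1/d\le\delta\le1/(8\sqrt d)$, one digit costs $\Theta(d\delta)$ calls. In particular, every power $d^a$ with $0\le a\le1/2$ occurs as the optimal cost per digit. To our knowledge, these are the first matching quantum bounds for the class \eqref{good}. For $\delta>1/(8\sqrt d)$ we give bounds that do not match (Section~\ref{another}).

\section{``Good'' functions}

In this section $\kappa>1$ is arbitrary. We describe the idea before giving the proof.

\subsection{Intuition for the lower bound}

Suppose that the minimizer $z$ has density $w^2$. The number $J=\|\nabla w\|_{L^2}$ measures how well $z$ is localized. Hardy's inequality says that for every point $x$,
\[
\left(\int\frac{w(z)^2}{\|z-x\|^2}\,dz\right)^{1/2}\le\frac{2J}{d-2}.
\]
So a method cannot expect to place a call much closer to $z$ than $d/J$. A call at distance $R$ reveals $\ln R^2$ with an error of order $\ln\kappa$, and should add at most about $1/(R\ln\kappa)$ to $J$. Together these suggest that one call increases $J$ by at most about $J/(d\ln\kappa)$.

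Two things need care. Calls are made in superposition, and the errors are not renewed between calls, since they are part of $f$. The proof constructs a substitute for $\nabla w$ for which both estimates remain true.

\subsection{Theoretical lower bound in $\R^d$}

Fix a method \eqref{model} and put $\ell=\ln\kappa$. Draw $z\in C$ with density $w^2$, and draw independent $\eta_x\in[0,\ell]$, $x\in X$, with density $p$, where
\[
w(z)=\prod_{j=1}^d\cos\frac{\pi z_j}2,\qquad p(\eta)=\frac2\ell\sin^2\frac{\pi\eta}\ell .
\]
Extend $x\mapsto\eta_x$ to a function $C\to[0,\ell]$ in any way, and set
\begin{equation}\label{hard}
f(x)=\frac\mu2\,e^{\eta_x}\|x-z\|^2 .
\end{equation}
This function satisfies \eqref{good} with $x^*=z$. Apart from the shape of the densities, it is the random test function used in the experiments of \cite[Section 3.2]{BBG}.

\begin{theorem}\label{th1}
For $d\ge3$, every quantum method with $T$ calls satisfies, on the random function \eqref{hard},
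\[
\left(\EE\,\|\hat x-z\|^{-2}\right)^{1/2}\le\frac{\pi\sqrt d}{d-2}\left(1+\frac{8\pi}{(d-2)\ln\kappa}\right)^T .
\]
\end{theorem}

\begin{proof}
Put $u_x=\eta_x+\ln\|x-z\|^2=\ln(2f(x)/\mu)$. The state $\psi_t$ is a function of $u=(u_x)_{x\in X}$ alone. The pair $(z,u)$ has density
\[
P(z,u)=w(z)^2\prod_{x\in X}p\big(u_x-\ln\|x-z\|^2\big),
\]
where $w$ and $p$ are extended by zero. For fixed $u$, the function $P(\cdot,u)$ is $C^1$, has compact support, and vanishes near every point of $X$. Define
\[
v_x=\frac{z-x}{\|z-x\|^2},\qquad s_x=\frac{p'(\eta_x)}{p(\eta_x)},\qquad
S=\nabla_z\ln P=\frac{2\nabla w}w-2\sum_xs_xv_x .
\]
Direct integration gives $\EE s_x=0$ and $\EE s_x^2=\sigma^2$ with $\sigma=2\pi/\ell$. Since $d\ge3$, the vectors $v_x$ and $S$ are square integrable.

Regard random vectors as functions of the independent variables $z$ and $(\eta_x)_{x\in X}$. Let $\EE_x$ average over $\eta_x$ only, and put
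\[
K_xh=\EE_x[s_xh]-s_x\,\EE_x[h].
\]
In the variable $\eta_x$, this operator maps $1\mapsto-s_x$ and $s_x\mapsto\sigma^2$, and it vanishes on the orthogonal complement of these two functions. Hence, for each fixed $z$, it is skew-adjoint and has norm $\sigma$ on square-integrable $\HH$-valued functions of $\eta$. It commutes with every matrix-valued function that does not depend on $\eta_x$.

Our substitute for $\nabla w$ is the random element of $\mathbb C^d\otimes\HH$ given by
\[
\chi_t=\frac12S\otimes\psi_t-\sum_xv_x\otimes K_x\psi_t .
\]
We follow the two finite quantities
\[
J_t=\big(\EE\|\chi_t\|^2\big)^{1/2},\qquad
H_t=\Big(\EE\sum_x\frac{\|\Pi_x\psi_t\|^2}{\|z-x\|^2}\Big)^{1/2}.
\]
The left side of the theorem is $H_T$.

\emph{Initial value.} The vector $\psi_0$ is constant, so $K_x\psi_0=-s_x\psi_0$. Thus $\chi_0=(\nabla w/w)\otimes\psi_0$ and
\begin{equation}\label{J0}
J_0=\|\nabla w\|_{L^2}=\pi\sqrt d/2 .
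\end{equation}

\emph{Hardy inequality.} We have $\operatorname{div}v_x=(d-2)\|z-x\|^{-2}$. Integrating by parts in $z$ with $u$ fixed gives
\[
(d-2)H_t^2=-\EE\sum_x\langle v_x,S\rangle\|\Pi_x\psi_t\|^2 .
\]
Let $\xi=\sum_xv_x\otimes\Pi_x\psi_t$, so that $\EE\|\xi\|^2=H_t^2$. Then
\[
\langle\xi,\chi_t\rangle=\frac12\sum_x\langle v_x,S\rangle\|\Pi_x\psi_t\|^2
-\sum_{x,y}\langle v_x,v_y\rangle\langle\Pi_x\psi_t,K_y\Pi_x\psi_t\rangle .
\]
Given $z$, each term of the second sum has purely imaginary expectation, because $K_y$ is skew-adjoint. Therefore $(d-2)H_t^2=-2\operatorname{Re}\EE\langle\xi,\chi_t\rangle\le2H_tJ_t$, that is,
\begin{equation}\label{hardy}
H_t\le\frac{2J_t}{d-2}.
\end{equation}

\emph{One call.} The unitary $U_{t+1}$ commutes with every $K_x$. Hence
\[
\chi_{t+1}=(I\otimes U_{t+1})\Big((I\otimes O_f)\chi_t-\sum_xv_x\otimes(K_xO_f-O_fK_x)\psi_t\Big).
\]
The block $V_y=V_y(f(y))$ of $O_f$ depends only on $z$ and $\eta_y$, so it commutes with $K_x$ for $y\ne x$. It follows that
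\[
(K_xO_f-O_fK_x)\psi_t=(K_xV_x-V_xK_x)\Pi_x\psi_t\in\HH_x .
\]
These vectors are orthogonal for different $x$. Given $z$, the mean square of each is at most $4\sigma^2\,\EE[\|\Pi_x\psi_t\|^2\mid z]$. The triangle inequality and \eqref{hardy} now give
\begin{equation}\label{growth}
J_{t+1}\le J_t+2\sigma H_t\le\Big(1+\frac{4\sigma}{d-2}\Big)J_t .
\end{equation}
The theorem follows from \eqref{J0}, \eqref{growth}, and \eqref{hardy} at $t=T$. \qed
\end{proof}

\begin{corollary}\label{cor1}
The bound \eqref{lower} holds for all $d\ge3$, $\kappa>1$ and $\eps>0$, even if it is known that $f(x^*)=0$.
\end{corollary}

\begin{proof}
A successful method has $H_T\ge\sqrt{2/3}/\eps$. Also $\pi\sqrt d/(d-2)\le3\pi/\sqrt d$ and $3\pi\sqrt{3/2}<12$. \qed
\end{proof}

\textbf{Remark.} Derivatives do not help. Almost surely $z\notin X$ and $0<\eta_x<\ell$ for all $x\in X$. We can then choose a smooth extension of $\eta$ that makes $f$ constant near each point of $X$. So \eqref{lower} also holds for $C^\infty$ functions and oracles of any order.

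\section{Very ``good'' functions}\label{very}

We now construct a method for $\delta\le1/(8\sqrt d)$. For every $d\ge3$ this range contains the ``very good'' class of \cite{BBG}.

The oracle returns $\tilde f=\zeta\lceil f/\zeta\rceil$, where the precision $\zeta>0$ is chosen by the method. We use only differences of values. These are bounded, so finitely many digits suffice. Progress is measured by
\[
\rho(x)=\sqrt{\frac{\tilde f(x)-f(x^*)}{1-\delta}} .
\]
By \eqref{good},
\begin{equation}\label{rho}
\|x-x^*\|\le\rho(x)\le\sqrt\kappa\,\|x-x^*\|+\sqrt{\zeta/(1-\delta)} .
\end{equation}
The method cannot compute $\rho$, but it can compute $\rho(a)^2-\rho(b)^2$.

We use two results of Brassard, H{\o}yer, Mosca and Tapp \cite[Theorems 12 and 3]{BHMT}. Let a unitary circuit produce a recognizable successful outcome with probability $a$. A \emph{run} is one use of the circuit or its inverse, possibly controlled.
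\begin{itemize}
\item \emph{Amplitude estimation.} A unitary circuit with $\OO(1+1/\xi)$ runs produces an estimate of $a$ whose error is at most $\xi$ with probability at least $1-1/2500$.
\item \emph{Amplitude amplification.} Given $a_0\in(0,1]$, a procedure with $\OO(a_0^{-1/2})$ runs finds a successful outcome with probability at least $0.99$ if $a\ge a_0$. It finds none if $a=0$.
\end{itemize}

Fix a centre $c\in C$. For $\|u\|_\infty\le1$, let $u'_j=u_j$ if $u_jc_j\le0$ and $u'_j=0$ otherwise, and put $u''=u'-u$. Both $c+u'$ and $c+u''$ lie in $C$, even if $c$ is a vertex. The function
\begin{equation}\label{F}
F(u)=\tfrac12\big(\tilde f(c+u'')-\|u''\|^2-\tilde f(c+u')+\|u'\|^2\big)
\end{equation}
approximates $\langle x^*-c,u\rangle$. We smooth it and read its slope with a Fourier transform. For an integer $n\ge1$, define the window on $\mathbb Z^d$
\[
W_n(y)=n^{-d/2}\prod_{j=1}^d\cos\frac{\pi y_j}{2n}\quad\text{if }\|y\|_\infty\le n,\qquad W_n(y)=0\quad\text{otherwise}.
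\]

\begin{algorithm}[H]
\caption{{\tt Fourier Step}}\label{alg1}
\begin{algorithmic}
\State \textbf{Input:} Centre $c\in C$, radius $r\le1.1\sqrt d$, factor $\theta$, integer $N$.
\State Let $\tau:=r/(10N\sqrt d)$ and $\alpha:=2000d/(\theta r^2)$.
\State Prepare the state with amplitudes $W_N(y)$, $y\in\{-N,\dots,N-1\}^d$.
\State By amplitude estimation, apply approximately the phase $e^{\ii\alpha\bar F(y)}$, where
\[
\bar F(y)=\sum\nolimits_sW_{8N}(s)^2\,F\big(\tau(y+s)\big).
\]
\State Apply the Fourier transform of $\mathbb Z_{2N}^d$ and measure the frequency $\omega$.
\State \textbf{Output:} The projection onto $C$ of $c+(\alpha\tau)^{-1}(\sin\omega_1,\dots,\sin\omega_d)$.
\end{algorithmic}
\end{algorithm}

A \emph{$(\theta,q)$-step} is a procedure ${\tt Step}(c,r)$ with three properties. It makes at most $q$ calls, where $q\ge1$. It always returns a point $c'\in C$ with $\rho(c')\le\rho(c)$. If $\rho(c)\le r$, then $\rho(c')\le\theta r$ with probability at least $0.99$. We will obtain such a step by repeating Algorithm~\ref{alg1}.

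In a long chain, some steps will fail. Since $f(x^*)$ is unknown, the method cannot read off a failure from the current value, and later steps then use radii that are too small. The next algorithm checks each block of $m$ scales at the cost of $\OO(\sqrt m)$ steps.

\begin{algorithm}[H]
\caption{{\tt Quantum BBS}, denoted by $A_j(c,r)$}\label{alg2}
\begin{algorithmic}
\State \textbf{Input:} Level $j\ge0$, centre $c$, radius $r$, and a $(\theta,q)$-step.
\State If $j=0$, return ${\tt Step}(c,r)$. Otherwise let $m:=2^j$ and $\bar r:=\theta^mr$.
\State Let $a:=A_{j-1}\big(A_{j-1}(c,r),\theta^{m/2}r\big)$.
\State \emph{Check.} Apply amplitude amplification with $a_0=1/(2m)$ to this experiment:
\State \qquad draw $k\in\{0,\dots,m-1\}$ uniformly,
\State \qquad let $b:={\tt Step}\big({\tt Step}(a,\theta^kr),\theta^{k+1}r\big)$,
\State \qquad declare success if $\rho(a)^2-\rho(b)^2>\bar r^2$.
\State \textbf{Output:} $A_{j-1}\big(A_{j-1}(a,r),\theta^{m/2}r\big)$ if a success is found, else ${\tt Step}(a,\bar r/\theta)$.
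\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}

\begin{lemma}\label{lem}
Let $d\ge3$, $\delta\le1/(8\sqrt d)$ and $7.6\,\delta\sqrt d\le\theta<1$. Let $r\le1.1\sqrt d$ and $\zeta\le r^2\min\{\delta/50,\theta^2/1000\}$, and let $N$ be large enough in terms of $d$ and $\theta$. Then Algorithm~\ref{alg1} makes $\OO(1+d\delta/\theta)$ calls. If $\rho(c)\le r$, its output $c'$ satisfies $\rho(c')\le\theta r$ with probability at least $0.1$.
\end{lemma}

The proof, including the implementation of the phase, is in the Appendix.

\begin{theorem}\label{th2}
Suppose that a $(\theta,q)$-step with $\theta\le1/2$ is available for the radii $\theta^kr$, $0\le k\le2^j$, and that $\rho(c)\le r$. Then $A_j(c,r)$ returns a point with $\rho\le\theta^{2^j}r$ with probability at least $1-16^{-j}/100$. The expected number of calls is $\OO(2^jq)$.
\end{theorem}

\begin{proof}
Call an input valid if $\rho(c)\le r$. On any input, $A_j$ does not increase $\rho$. Put $p_j=16^{-j}/100$. We prove the probability bound by induction, and the case $j=0$ is the definition of a step.

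Let $j\ge1$ and let the input be valid. With probability at least $1-2p_{j-1}$ we have $\rho(a)\le\bar r$. In this case the check finds nothing and the output is correct.

Now condition on a point $a$ with $\rho(a)>\bar r$. The pair $(a,r)$ is still valid. So if the check finds a success, the repeated computation fails with probability at most $2p_{j-1}\le0.02$. For the other branch there are two cases.

If $\rho(a)\le\bar r/\theta$, the final step fails with probability at most $0.01$.

Otherwise $\theta^{k+1}r<\rho(a)\le\theta^kr$ for some $0\le k\le m-2$. For this $k$, the experiment gives $\rho(b)\le\theta^{k+2}r$ with probability at least $0.98$. Then
\[
\rho(a)^2-\rho(b)^2>(\theta^{-2}-1)(\theta^{k+2}r)^2\ge3\bar r^2 .
\]
The experiment therefore succeeds with probability at least $1/(2m)$, and the check finds nothing with probability at most $0.01$.

In total, the probability of failure is at most $2p_{j-1}\cdot0.03\le p_j$.

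Let $M_j$ be the largest number of calls on any input, and let $E_j$ be the largest expected number on a valid input. The check costs $\OO(2^{j/2}q)$ calls. Hence $M_j\le4M_{j-1}+\OO(2^{j/2}q)$, and so $M_j=\OO(4^jq)$. On a valid input, the second recursive call has an invalid input with probability at most $p_{j-1}$. The computation is repeated with probability at most $2p_{j-1}$. Therefore
\[
E_j\le2E_{j-1}+5p_{j-1}M_{j-1}+\OO(2^{j/2}q)=2E_{j-1}+\OO(2^{j/2}q).
\]
Dividing by $2^j$ and summing gives $E_j=\OO(2^jq)$. \qed
\end{proof}

\begin{corollary}\label{cor2}
Formula \eqref{main} holds for all $d\ge3$, $0<\delta\le1/(8\sqrt d)$ and $0<\eps\le\sqrt d/24$.
\end{corollary}

\begin{proof}
\emph{Lower bound.} Since $\ln\kappa\ge2\delta$ and $d-2\ge d/3$, the denominator in \eqref{lower} is at most $12\pi\ln(1+1/(d\delta))$. The numerator is at least $\frac15\ln(\sqrt d/\eps)>0$. In particular, $Q\ge1$.

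\emph{Upper bound.} Lemma~\ref{lem} applies with $\theta_0=\min\{0.95,\,8d\delta\}$. Perform $14$ rounds with radii $r,\theta_0r,\dots,\theta_0^{13}r$. In each round, run Algorithm~\ref{alg1} $70$ times, and keep the point with the least $\tilde f$ among the outputs and the current centre. Since $14\cdot0.9^{70}<0.01$, this is a $(\theta,q)$-step with
\[
\theta=\theta_0^{14}\le\min\{1/2,\,8d\delta\},\qquad q=\OO(1+d\delta).
\]

Put $r_0=1.1\sqrt d$ and take the least $j\ge0$ with $\theta^{2^j}r_0\le\eps$. Only finitely many radii occur in $A_j(0,r_0)$, so one small $\zeta$ serves them all. As $\sqrt\kappa\le1.075$, \eqref{rho} gives $\rho(0)\le r_0$ for small $\zeta$. Run $A_j(0,r_0)$, and stop it after ten times the bound on its expected cost. Only finitely many points can be reached, so this is a method of the form \eqref{model}. It succeeds with probability at least $0.89$, and its number of calls is
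\[
\OO\left((1+d\delta)\Big(1+\frac{\ln(\sqrt d/\eps)}{\ln(1/\theta)}\Big)\right).
\]
If $d\delta\ge1/64$, use $\theta\le1/2$ and $1+d\delta\le65/\ln(1+1/(d\delta))$. If $d\delta<1/64$, then $\theta\le\sqrt{d\delta}$, and so $\ln(1/\theta)\ge\frac14\ln(1+1/(d\delta))$. Both cases give \eqref{main}. \qed
\end{proof}

\subsection{Application to the original class}\label{appl}

\begin{corollary}
For $d\ge3$, $\delta=1/(8(d-1))$ and $\eps\le\sqrt d/24$, we have $Q=\Theta(\ln(\sqrt d/\eps))$. More generally, for a sequence $\delta_d\in(0,1)$, the cost per digit
\[
\limsup_{\eps\to0}\frac{Q(d,\delta_d,\eps)}{\ln(1/\eps)}
\]
stays bounded as $d\to\infty$ if and only if $d\delta_d$ does.
\end{corollary}

\begin{proof}
The first claim is a case of Corollary~\ref{cor2}. If $d\delta_d$ is bounded, that corollary applies for all large $d$. Conversely, by \eqref{lower} the cost per digit is always at least $(d-2)\delta_d/(4\pi)$. \qed
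\end{proof}

\textbf{Remark.} A standard counting argument shows that classical methods cannot come close. Let $Z\subset C$ be a maximal set with pairwise distances greater than $2\eps$. Comparing volumes gives $|Z|\ge(\sqrt d/(5\eps))^d$. For $z\in Z$, take $f(z)=0$ and $f(x)=\frac\mu2\kappa^{\lceil\log_\kappa\|x-z\|^2\rceil}$ for $x\ne z$.

Until a call falls within $\eps$ of $z$, the answers take at most $B=2+\log_\kappa(4d/\eps^2)$ values. The decision tree of a deterministic method on these answers contains at most $2B^T$ calls and outputs. Each is within $\eps$ of at most one point of $Z$. By averaging, a randomized method needs $2B^T\ge\frac23|Z|$.

With $n=\ln(\sqrt d/\eps)\ge\ln24$, the ``very good'' class therefore requires $\Omega(dn/\ln(dn))$ classical calls, compared with $\Theta(n)$ quantum calls.

\section{Another view of ``good'' functions}\label{another}

So far, the gap between the parabolas has been filled with independent errors. A wider gap can instead hide the direction to $x^*$ completely, except on a narrow cone. At a single scale this device is known \cite{SV,LR,GZL}. We nest it, and we combine the scales by the adversary method \cite{Amb,HNS}. Put
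\[
\Lambda=\frac{L+\mu}{2\sqrt{L\mu}}=\frac1{\sqrt{1-\delta^2}},\qquad
\gamma=\frac{\delta(1-\delta^2)}{5d},\qquad h=\delta-5\gamma>0 .
\]
Let $a_1,\dots,a_n$ be independent uniform unit vectors, and set
\[
r_k=\gamma^k/2,\qquad c_0=0,\qquad c_{k+1}=c_k+r_ka_{k+1},\qquad z=c_n\in C .
\]
The \emph{depth} $D(x)$ is the least $k<n$ with $|\langle x-c_k,a_{k+1}\rangle|\le h\|x-c_k\|$. If there is no such $k$, put $D(x)=n$. Define
\begin{equation}\label{nested}
f(x)=\begin{cases}(1-\delta^2)\big(\|x-c_k\|^2+r_k^2\big),&D(x)=k<n,\\ \|x-z\|^2,&D(x)=n.\end{cases}
\end{equation}

\subsection{Theoretical analysis}

\begin{theorem}\label{th3}
For $d\ge3$, $1/(8\sqrt d)\le\delta<1$ and $\eps\le1/24$,
\[
Q(d,\delta,\eps)=\Omega\left(\frac{\Lambda^{(d-1)/2}}{\ln(d\Lambda)}\,\ln\frac1\eps\right).
\]
\end{theorem}

\begin{proof}
We first check that \eqref{nested} satisfies \eqref{good}. Let $D(x)=k<n$ and $G=\|x-c_k\|^2+r_k^2$. We have $z-c_k=r_k(a_{k+1}+b)$ with $\|b\|\le\gamma/(1-\gamma)\le5\gamma/4$. Hence
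\[
\big|\|x-z\|^2-G\big|\le2r_k\|x-c_k\|(h+\|b\|)+3r_k^2\|b\|\le(h+4\|b\|)G\le\delta G .
\]
It follows that $(1-\delta)\|x-z\|^2\le f(x)\le(1+\delta)\|x-z\|^2$ for all $x\in C$.

For a uniform unit vector $a$, substituting the sine of the polar angle gives
\[
\Pr\big(|\langle a,\ee_1\rangle|>h\big)=
\frac{\int_0^{\sqrt{1-h^2}}s^{d-2}(1-s^2)^{-1/2}ds}{\int_0^1s^{d-2}(1-s^2)^{-1/2}ds}\le(1-h^2)^{(d-1)/2}=:p .
\]
Since $1-h^2\le(1-\delta^2)(1+2/d)$, we have $p\le e\Lambda^{-(d-1)}$. If $p>1/4$, then $\Lambda^{d-1}<4e$ and the theorem follows from \eqref{lower}. Assume $p\le1/4$, and take
\[
n=1+\left\lfloor\frac{\ln(1/(4\eps))}{\ln(1/\gamma)}\right\rfloor ,
\]
so that $r_{n-1}\ge2\eps$.

Fix a successful method with $T$ calls. For $0\le k<n$, let $\EE_k$ denote expectation over two instances that share $a_1,\dots,a_k$ and have independent remaining directions. Primes refer to the second instance. Put
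\[
\Phi_t=\sum_{k=0}^{n-1}\operatorname{Re}\EE_k\langle\psi_t,\psi_t'\rangle .
\]
Then $\Phi_0=n$. With probability $1/2$ we have $\langle a_{k+1},a'_{k+1}\rangle\le0$, and in that case
\[
\|z-z'\|\ge r_k(\sqrt2-5\gamma/2)>2\eps .
\]
The two sets of correct outputs are then disjoint, so $|\langle\psi_T,\psi_T'\rangle|\le2\sqrt2/3$. Consequently $\Phi_0-\Phi_T\ge n/36$.

One call changes $\langle\psi_t,\psi_t'\rangle$ by at most $2\sum\|\Pi_x\psi_t\|\|\Pi_x\psi_t'\|$, where the sum is over $x$ with $f(x)\ne f'(x)$. Such a point has $D(x)=k+i$ and $D'(x)=k+j$, with $i,j\ge0$ not both zero. Indeed, a depth less than $k$ is determined by the shared directions, and so is the value at any depth up to $k$.

Given the shared directions, the two instances are independent, and $D(x)=k+i$ has probability at most $p^i$. Put
\[
m_l=\EE\sum_x\|\Pi_x\psi_t\|^2\,\mathbf 1_{D(x)=l},\qquad\text{so that}\quad\sum_lm_l=1 .
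\]
Apply the Cauchy--Schwarz inequality first to each instance conditionally, and then over $x$ and the shared directions. This gives
\[
\EE_k\sum_x\|\Pi_x\psi_t\|\|\Pi_x\psi_t'\|\,\mathbf 1_{D(x)=k+i}\mathbf 1_{D'(x)=k+j}\le p^{(i+j)/2}\sqrt{m_{k+i}m_{k+j}} .
\]
Since $\sum_k\sqrt{m_{k+i}m_{k+j}}\le1$, we obtain
\[
|\Phi_{t+1}-\Phi_t|\le2\big((1-\sqrt p)^{-2}-1\big)\le12\sqrt p .
\]
Thus $T\ge n/(432\sqrt p)$. It remains to note that $1/\gamma\le40d^{3/2}\Lambda^2$. \qed
\end{proof}

\begin{corollary}
If $d\delta^2/\ln d\to\infty$ and $\eps\le1/24$, then $Q(d,\delta,\eps)$ grows faster than every power of $d$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th3} and $\ln\Lambda\ge\delta^2/2$. \qed
\end{proof}

\textbf{Remark.} For fixed $\kappa$ and growing $d$, the base $\sqrt\Lambda$ in Theorem~\ref{th3} is correct up to an absolute factor. Cover the ball of radius $r$ around $c$ by at most $(1+6\sqrt\kappa)^d\le(14\Lambda)^d$ balls of radius $r/(3\sqrt\kappa)$, and project their centres onto $C$. The least of $M$ values can be found with probability $0.99$ in $\OO(\sqrt M)$ calls \cite{DH}. Apply this to the projected centres, and keep $c$ if it is better. By \eqref{rho}, for small $\zeta$ this is a step with $\theta=1/2$. Theorem~\ref{th2}, started from radius $2\sqrt{\kappa d}$, then gives
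\[
Q(d,\delta,\eps)=\OO\big((14\Lambda)^{d/2}\ln(\kappa d/\eps)\big)
\]
for all $\kappa>1$ and $\eps\le1/24$.

\section{Conclusion}

For $d\ge3$ and $\delta\le1/(8\sqrt d)$, we determined up to absolute constants the best linear rate of a quantum gradient-free method between two parabolas. On the ``very good'' class, the factor $d$ in the cost of {\tt Direction BBS} can be removed, while the factor $\ln(1/\eps)$ cannot. No tolerance of larger order than $1/d$ admits a dimension-free rate.

Several questions remain. We have not found the exact order of $Q$ for $\delta>1/(8\sqrt d)$, and the Hardy inequality gives nothing for $d\le2$. The constants in our upper bound are large. It would also be interesting to find the optimal quantum rate when the parabolas are replaced by multiples of an unknown quadratic form.

\appendix

\section{Proof for Section \ref{very}}

We prove Lemma~\ref{lem}. Assume $\rho(c)\le r$ and put $g=x^*-c$, so that $\|g\|\le r$. Let $Y=\{-N,\dots,N-1\}^d$, and let $\ee_j$ be the standard basis vectors.

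\emph{The error of $F$.} Write $F(u)=\langle g,u\rangle+\nu(u)$. The vectors $u'$ and $u''$ have disjoint supports, so $\|u'+u''\|=\|u\|$. By \eqref{good} and \eqref{F},
\[
|\nu(u)|\le\frac\delta2\big(\|u'-g\|^2+\|u''-g\|^2\big)+\frac\zeta2
\le\delta\Big(r^2+r\|u\|+\frac{\|u\|^2}2\Big)+\frac\zeta2 .
\]
All arguments used below satisfy $\|u\|_\infty\le9N\tau<1$ and $\|u\|\le0.9r$. For these,
\begin{equation}\label{nu}
|\nu(u)|\le\delta r\,(1.01r+1.45\|u\|)\le B:=3\delta r^2 .
\end{equation}

\emph{The windows.} Put $D_jW(s)=W(s-\ee_j)-W(s)$. Summing squares of sines and cosines over a period gives, in $\ell^2(\mathbb Z^d)$,
\[
\|W_n\|=1,\qquad\|D_jW_n\|^2=\lambda_n:=4\sin^2\frac\pi{4n}\le\Big(\frac\pi{2n}\Big)^2 .
\]
Thus $\langle D_jW_n,W_n\rangle=-\lambda_n/2$. Since $W_n$ is a product, we also have $\langle D_jW_n,D_kW_n\rangle=\lambda_n^2/4$ for $j\ne k$.

The probability distribution $W_n^2$ is even. By a Riemann sum, each coordinate has second moment $n^2(\frac13-\frac2{\pi^2}+o(1))$, which is at most $n^2/7$ for large $n$.

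\emph{Smoothing.} Write $W=W_{8N}$ and $\lambda=\lambda_{8N}$. Then $\bar F(y)=\tau\langle g,y\rangle+\bar\nu(y)$, where $\bar\nu(y)=\sum_sW(s)^2\nu(\tau(y+s))$. For $y\in Y$,
\[
\sum_sW(s)^2\|\tau(y+s)\|^2\le\frac{r^2}{100}\Big(1+\frac{64}7\Big)\le\frac{r^2}9 .
\]
By \eqref{nu} and Minkowski's inequality,
\begin{equation}\label{rms}
\Big(\sum_sW(s)^2\nu(\tau(y+s))^2\Big)^{1/2}\le1.5\,\delta r^2 .
\end{equation}
Let $a\in\R^d$ be a unit vector. Since $W(s-\ee_j)^2-W(s)^2=(2WD_jW+(D_jW)^2)(s)$, we have
\begin{multline*}
\sum_ja_j\big(\bar\nu(y+\ee_j)-\bar\nu(y)\big)\\
=\sum_s\Big(2W\sum_ja_jD_jW+\sum_ja_j(D_jW)^2\Big)(s)\;\nu(\tau(y+s)).
\end{multline*}
Here $\|\sum_ja_jD_jW\|^2\le\lambda+d\lambda^2/4$. Bound the first part by Cauchy--Schwarz and \eqref{rms}, and the second by \eqref{nu}. The sum is then at most
\[
3\delta r^2\Big(\sqrt{\lambda+d\lambda^2/4}+\sqrt d\,\lambda\Big)\le\frac{0.6\,\delta r^2}N
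\]
for large $N$, because $3\pi/16<0.6$. Maximizing over $a$ gives
\begin{equation}\label{grad}
\Big(\sum_j\big(\bar\nu(y+\ee_j)-\bar\nu(y)\big)^2\Big)^{1/2}\le6\,\delta\sqrt d\,r\tau,\qquad y\in Y .
\end{equation}

\emph{The measurement.} Suppose first that the phase is exact, so the state is $\phi(y)=W_N(y)e^{\ii\alpha\bar F(y)}$. The frequency $\omega\in\frac\pi NY$ has amplitude
\[
(2N)^{-d/2}\sum_{y\in Y}\phi(y)e^{-\ii\langle\omega,y\rangle}.
\]
As $W_N$ vanishes when $y_j=\pm N$, the cyclic and ordinary shifts $\phi(\cdot+\ee_j)$ agree on $Y$. Parseval's identity gives
\[
\EE\big|e^{\ii\omega_j}-e^{\ii\alpha\tau g_j}\big|^2=\sum_{y\in Y}\big|\phi(y+\ee_j)-e^{\ii\alpha\tau g_j}\phi(y)\big|^2 .
\]
Each modulus on the right is at most
\[
|W_N(y+\ee_j)-W_N(y)|+\alpha W_N(y)\,|\bar\nu(y+\ee_j)-\bar\nu(y)| .
\]
By Minkowski's inequality and \eqref{grad},
\[
\Big(\EE\sum_j\big|e^{\ii\omega_j}-e^{\ii\alpha\tau g_j}\big|^2\Big)^{1/2}\le\frac{\pi\sqrt d}{2N}+6\alpha\tau\delta\sqrt d\,r .
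\]
Put $\hat g_j=\sin\omega_j/(\alpha\tau)$. Take imaginary parts and use $|\sin t-t|\le|t|^3/6$ to get
\[
\big(\EE\|\hat g-g\|^2\big)^{1/2}\le\frac{5\pi d}{\alpha r}+6\delta\sqrt d\,r+\frac{(\alpha\tau r)^2r}6 .
\]
The first two terms are at most $0.008\,\theta r$ and $0.79\,\theta r$. Since $\alpha\tau r=200\sqrt d/(\theta N)$, the total is at most $0.8\,\theta r$ for large $N$.

By Markov's inequality, $\|\hat g-g\|\le0.88\,\theta r$ with probability at least $0.17$. Projection onto $C$ does not increase the distance to $x^*$. On this event, \eqref{rho} and $\sqrt\kappa\le1.075$ give
\[
\rho(c')\le(1.075\cdot0.88+0.04)\,\theta r\le\theta r .
\]

\emph{Implementing the phase.} Since $W^2$ is even, $\bar F(y)=F(\tau y)+\bar R(y)$, where $\bar R(y)=\sum_sW(s)^2R(y,s)$ and
\[
R(y,s)=\tfrac12F(\tau(y+s))+\tfrac12F(\tau(y-s))-F(\tau y).
\]
The linear part of $F$ cancels, so $|R|\le2B$ by \eqref{nu}. We clip $R$ to $[-2B,2B]$, so that the circuit is also defined when $\rho(c)>r$.

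Given $y$, prepare $s$ with amplitudes $W(s)$, and rotate a qubit so that it equals $1$ with probability $\frac12+R(y,s)/(4B)$. This takes $\OO(1)$ calls, and the overall probability of $1$ is $\frac12+\bar R(y)/(4B)$. Amplitude estimation therefore produces $\hat R$ with $\alpha|\hat R-\bar R(y)|\le1/50$, except with probability $1/2500$. It uses $\OO(1+\alpha B)=\OO(1+d\delta/\theta)$ calls.

Run this estimation without measuring, apply the phase $e^{\ii\alpha(F(\tau y)+\hat R)}$, and undo the estimation. For each $y$, the squared distance from the exact phase with clean work registers is
\[
\EE\big|e^{\ii\alpha\hat R}-e^{\ii\alpha\bar R(y)}\big|^2\le\frac1{2500}+\frac4{2500}.
\]
The errors for different $y$ are orthogonal, so the whole state is within $0.05$ of the ideal one. The probability of any event then changes by at most $0.05$. The probability of success is at least $0.17-0.05>0.1$. \qed

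\end{document}
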